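# A short proof of the generic fast local convergence of Newton-type methods for Fritz John systems of generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Herrich proved that, for generalized Nash equilibrium problems with shared constraints and twice continuously differentiable data, a full row rank condition generically holds at every solution of the Fritz John system. They deduced local quadratic convergence of the LP-Newton method and the constrained Levenberg-Marquardt method if the second derivatives are locally Lipschitz continuous. We give a short, self-contained proof of both results. Squared variables reduce the first to one application of the parametric Sard theorem, without a case distinction over active sets. The second follows from a trial step obtained by solving one linear system. The same argument gives local superlinear convergence without the Lipschitz assumption.

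*2020 Mathematics Subject Classification.* 49M15, 65K15, 90C33.

*Key words and phrases.* Generalized Nash equilibrium problem, Fritz John system, genericity, squared variables, LP-Newton method, constrained Levenberg-Marquardt method.

## 1. Introduction

In a generalized Nash equilibrium problem (GNEP) with shared constraints, each player $\nu\in\{1,\dots,N\}$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x\in\mathbb R^n$ and, given the other blocks $x^{-\nu}$, faces the problem

$$\theta_\nu(x^\nu,x^{-\nu})\to\min_{x^\nu}\quad\text{s.t.}\quad g(x^\nu,x^{-\nu})\le 0. \tag{1.1}$$

The functions $\theta_\nu:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ throughout. Every equilibrium, together with suitable multipliers $\xi\in\mathbb R^N$ and $\lambda=(\lambda^1,\dots,\lambda^N)\in\mathbb R^{Nm}$, solves the Fritz John (FJ) system

$$\begin{aligned}
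&\Psi(x,\xi,\lambda):=\Theta(x)\xi+B(x)\lambda=0,\qquad \xi+E\lambda=1_N,\\
&\xi\ge0,\quad\lambda\ge0,\quad g(x)\le0,\quad(\lambda^\nu)^\top g(x)=0\quad(\nu=1,\dots,N).
\end{aligned}\tag{1.2}$$

Here $\Theta(x)$, $B(x)$, and $E$ are block diagonal, with $\nu$-th blocks $\nabla_{x^\nu}\theta_\nu(x)$, $\nabla_{x^\nu}g(x)$, and $1_m^\top$, respectively, and $1_l\in\mathbb R^l$ is the vector of ones.

Let $\mathcal D$ be the space of all $C^2$-tuples $f=(\theta_1,\dots,\theta_N,g_1,\dots,g_m)$, and let the vector $j^2f(x)$ list all partial derivatives of orders $0,1,2$ of $f$ at $x$. In the *Whitney topology*, a neighborhood base at $f$ consists of the sets

$$\{\tilde f\in\mathcal D\mid \|j^2\tilde f(x)-j^2f(x)\|<\varepsilon(x)\text{ for all }x\in\mathbb R^n\}\tag{1.3}$$

with continuous $\varepsilon:\mathbb R^n\to(0,\infty)$. A property is *generic* if it holds on an open and dense subset of $\mathcal D$.

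Dorsch, Jongen, and Shikhman [3] initiated the study of (1.2) from the generic point of view. Building on their work, Fischer and Herrich [6] showed that, generically, a certain matrix has full row rank at every solution of (1.2). If the second derivatives of $f$ are locally Lipschitz continuous, this yields local quadratic convergence of the LP-Newton method [5] and the constrained Levenberg-Marquardt method [11]. Solutions need be neither isolated nor strictly complementary.

The proof in [6] rests on two bodies of earlier work. Genericity is derived from [3, Theorem 2.2], which concerns Clarke's generalized Jacobians of a second nonsmooth reformulation of (1.2). Convergence is obtained by passing through a constant rank condition, the error bound of [13], and the piecewise error bound theory of [7], to the convergence theorems of [4, 5].

Our proof uses none of these results. It has two ingredients.

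- We write the multipliers and the slacks of $g$ as squares and drop complementarity. This leaves a single $C^1$-equation. If zero is a regular value of it, then the rank condition holds at all solutions of (1.2) at once. Openness follows from the compactness of spheres, and density from the parametric Sard theorem.
- Under the rank condition, one linear system provides a feasible trial step for the subproblems of both methods. Comparison with this step gives the convergence rate, with no need for an error bound.

Apart from calculus and partitions of unity, we use only the two textbook facts stated in Section 4. We also obtain superlinear convergence for data that are merely $C^2$, which is announced without proof at the end of [6].

Several of the devices are borrowed. Squared variables are classical; see [2] and, for the passage from the simplex to the sphere, [12]. Sard's theorem was applied to generic optimality conditions by Spingarn and Rockafellar [16]. Later genericity proofs for related problems work through the active index sets, by stratification and jet transversality [15] or by parametric transversality [10]. The squares make this unnecessary here. Bending a step into the feasible set is familiar from feasible SQP methods [14]. The iteration argument for Theorem 2.2 follows the pattern of [4, 5], and the comparison of a mapping with its selection functions on the feasible set is taken from [7]. For the LP-Newton method with Hölder continuous derivatives, see [1].

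Section 2 treats the two methods for general complementarity systems, and Section 3 specializes the result to (1.2). Section 4 proves genericity and ends with the main result, Theorem 4.4.

We write $\|\cdot\|$ for any fixed norm, $\mathcal B_\delta(z)$ for a closed ball, $T'$ for the Jacobian of a mapping $T$, and $T_{\mathcal J}$ for its components with indices in $\mathcal J$. Minima, squares, and square roots of vectors are taken componentwise. Zero is a *regular value* of $T$ if $T'$ has full row rank at every zero of $T$.

## 2. Newton-type methods for complementarity systems

Let $a:\mathbb R^s\to\mathbb R^p$ be $C^1$ and let $h:\mathbb R^s\to\mathbb R^q$ be $C^2$. Given index pairs $(i_l,j_l)$, $l=1,\dots,t$, consider

$$F(z):=\begin{pmatrix}a(z)\\ \big(\min\{h_{i_l}(z),h_{j_l}(z)\}\big)_{l=1}^t\end{pmatrix}=0\quad\text{s.t.}\quad z\in\Omega:=\{z\mid h(z)\ge0\}.\tag{2.1}$$

An index may occur in several pairs, which is how shared constraints will enter. A *selection function* $H$ arises from $F$ by replacing each minimum with one of its two arguments. It is *active* at $z$ if $H(z)=F(z)$.

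At an iterate $z\in\Omega$ with $r:=\|F(z)\|>0$, both methods pick any active $H$ and move to $z+d$. The LP-Newton method takes $d$ from a solution of

$$\gamma\to\min_{d,\gamma}\quad\text{s.t.}\quad\|H(z)+H'(z)d\|\le\gamma r^2,\quad\|d\|\le\gamma r,\quad z+d\in\Omega,\tag{2.2}$$

and the constrained Levenberg-Marquardt method takes a solution of

$$\|H(z)+H'(z)d\|^2+r^2\|d\|^2\to\min_d\quad\text{s.t.}\quad z+d\in\Omega.\tag{2.3}$$

Both problems are solvable, since they minimize a continuous coercive function of $d$ over a nonempty closed set.

Fix a solution $z^*$ of (2.1). There are finitely many selection functions, all of them continuous. Hence, for $z$ near $z^*$, every $H$ that is active at $z$ satisfies $H(z^*)=0$.

The first condition below says that the optimal value of (2.2) is locally bounded, which is one of the assumptions in [5]. The second is a linear independence condition in which each $h_j$ is counted once.

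**Condition A.** *There are $c,\delta>0$ such that, for every $z\in\Omega\cap\mathcal B_\delta(z^*)$ and every $H$ active at $z$, some $d$ satisfies*

$$z+d\in\Omega,\qquad\|d\|\le c\|F(z)\|,\qquad\|H(z)+H'(z)d\|\le c\|F(z)\|^2.$$

**Condition B.** *With $\mathcal J:=\{j\mid h_j(z^*)=0\}$ and $T:=(a,h_{\mathcal J})$, the matrix $T'(z^*)$ has full row rank.*

**Lemma 2.1.** *Condition B implies Condition A.*

*Proof.* Condition A does not depend on the norm, so we use the maximum norm. Choose a closed ball $U$ around $z^*$ and constants $\kappa,L>0$ with the following properties:

1. For $z\in U$ and every $v$, the system $T'(z)d=v$ has a solution with $\|d\|\le\kappa\|v\|$. (The pseudoinverse of $T'(z)$ is continuous near $z^*$.)
2. $\|h(z+d)-h(z)-h'(z)d\|\le L\|d\|^2$ whenever $z,z+d\in U$.
3. $h_j>0$ on $U$ for $j\notin\mathcal J$.

Put $K:=4\kappa^2L$. Let $z\in\Omega$ be so close to $z^*$ that $r:=\|F(z)\|$ satisfies $Kr\le1$ and $\mathcal B_{2\kappa r}(z)\subseteq U$, and that all selection functions active at $z$ vanish at $z^*$. Let $H$ be one of them, and let $\mathcal S$ be the set of those $j$ for which $H$ selects $h_j$. Then $\mathcal S\subseteq\mathcal J$. Consider the linear system

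$$\begin{aligned}
a'(z)d&=-a(z),\\
h_j'(z)d&=Kr^2-h_j(z)&&(j\in\mathcal S),\\
h_j'(z)d&=Kr^2&&(j\in\mathcal J\setminus\mathcal S).
\end{aligned}$$

Since $H(z)=F(z)$, its right-hand side has norm at most $r+Kr^2\le2r$. By property 1, it has a solution with $\|d\|\le2\kappa r$, and so $z+d\in U$. By construction, $\|H(z)+H'(z)d\|\le Kr^2$. For $j\in\mathcal J$, property 2 and $h_j(z)\ge0$ give

$$h_j(z+d)\ge h_j(z)+h_j'(z)d-L\|d\|^2\ge Kr^2-4\kappa^2Lr^2=0.$$

Together with property 3, this shows $z+d\in\Omega$. Thus $c:=\max\{2\kappa,K\}$ works. □

**Theorem 2.2.** *Suppose that Condition A holds. Then there is $\rho>0$ such that every run of either method started in $\Omega\cap\mathcal B_\rho(z^*)$ stops at a solution of (2.1) or converges Q-superlinearly to one. The convergence is Q-quadratic if $a'$ is locally Lipschitz continuous.*

*Proof.* Let $z\in\Omega\cap\mathcal B_\delta(z^*)$ with $r:=\|F(z)\|>0$, and let $z^+=z+d$ be the next iterate, computed with $H$. By Condition A, the optimal value of (2.2) is at most $c$, and that of (2.3) is at most $2c^2r^4$. For both methods, therefore,

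$$\|d\|\le2cr,\qquad\|H(z)+H'(z)d\|\le2cr^2.\tag{2.4}$$

On $\Omega$, each minimum in (2.1) lies between zero and either of its arguments. Hence $\|F\|\le c_1\|H\|$ on $\Omega$, where $c_1$ depends only on the norm. As $z^+\in\Omega$, we get

$$\|F(z^+)\|\le c_1\big(2cr^2+\|H(z+d)-H(z)-H'(z)d\|\big)\le\eta(r)\,r,\tag{2.5}$$

with a function $\eta$ that is independent of $z$, $H$, $d$ and satisfies $\eta(r)\to0$ as $r\to0$. The last step uses (2.4) and the uniform continuity of the finitely many $H'$ on bounded sets. If $a'$ is locally Lipschitz continuous, then so is each $H'$, and we can take $\eta(r)=O(r)$.

Decrease $\delta$ so that (2.5) yields $\|F(z^+)\|\le r/2$. Then choose $\rho>0$ such that $\|z^0-z^*\|+4c\|F(z^0)\|\le\delta$ for all $z^0\in\mathcal B_\rho(z^*)$. Write $r_k:=\|F(z^k)\|$. As long as the method has not stopped, induction gives

$$\|z^k-z^*\|\le\|z^0-z^*\|+2c\sum_{i<k}r_i\le\delta,\qquad r_{k+1}\le r_k/2.$$

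If the run is infinite, the step lengths are summable. So $z^k$ tends to some $\bar z\in\Omega$ with $F(\bar z)=0$, and

$$\|z^{k+1}-\bar z\|\le2c\sum_{i>k}r_i\le4c\,r_{k+1}\le4c\,\eta(r_k)\,r_k.$$

Since $F$ is locally Lipschitz continuous, $r_k=O(\|z^k-\bar z\|)$. Both rates follow. □

The next proposition is not needed for the main theorem. It serves to recover the error bound statements of [6] as well. The *piecewise error bound* of [7] holds at $z^*$ if there is $\omega>0$ such that, for every selection function $H$ with $H(z^*)=0$ and all $z$ near $z^*$,

$$\operatorname{dist}[z,Z_H]\le\omega\big(\|H(z)\|+\|\min\{0,h(z)\}\|\big),\qquad Z_H:=\{y\in\Omega\mid H(y)=0\}.\tag{2.6}$$

**Proposition 2.3.** *Condition B implies the piecewise error bound. If $a'$ is locally Lipschitz continuous, the piecewise error bound implies Condition A.*

*Proof.* Under Condition B, append linear functions of $z-z^*$ to $T$ so that the resulting map $\widehat T$ has a nonsingular Jacobian at $z^*$. Then $\widehat T$ maps a neighborhood of $z^*$, on which $h_j>0$ for $j\notin\mathcal J$, bijectively onto a cube centered at zero, with a Lipschitz inverse. In $\widehat T(z)$, replace by zero the entries that occur in $H(z)$ and the negative entries of $h_{\mathcal J}(z)$. The new vector lies in the cube, and its preimage lies in $Z_H$. This proves (2.6).

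For the second claim, let $z\in\Omega$ be near $z^*$, let $H$ be active at $z$, and let $z+d$ be a point of $Z_H$ nearest to $z$. Then $\|d\|\le\omega\|F(z)\|$ by (2.6). Since $H(z+d)=0$, Taylor's formula gives $\|H(z)+H'(z)d\|=O(\|d\|^2)$. □

## 3. Newton-type methods for FJ systems

With $z=(x,\xi,\lambda)$, $a(z)=(\Psi(z),\xi+E\lambda-1_N)$, and $h(z)=(-g(x),\xi,\lambda)$, the FJ system (1.2) takes the form (2.1):

$$F(z)=\begin{pmatrix}\Psi(z)\\ \xi+E\lambda-1_N\\ \big(\min\{-g(x),\lambda^\nu\}\big)_{\nu=1}^N\end{pmatrix}=0\quad\text{s.t.}\quad z\in\Omega=\{z\mid g(x)\le0,\ \xi\ge0,\ \lambda\ge0\}.\tag{3.1}$$

Let $z^*=(x^*,\xi^*,\lambda^*)$ be a solution, and put $\mathcal A:=\{i\mid g_i(x^*)=0\}$. The following is the full row rank condition of Fischer and Herrich [6, Condition 4].

**Condition C.** *The matrix*

$$\begin{pmatrix}\Psi'_x(z^*)&\Theta(x^*)&B(x^*)\\0&I_N&E\\g'_{\mathcal A}(x^*)&0&0\end{pmatrix}$$

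*has full row rank after the columns belonging to the zero components of $(\xi^*,\lambda^*)$ have been deleted.*

**Theorem 3.1.** *Suppose that Condition C holds at $z^*$. Then there is $\rho>0$ such that every run of either method for (3.1) started in $\Omega\cap\mathcal B_\rho(z^*)$ stops at a solution of (1.2) or converges Q-superlinearly to one. The convergence is Q-quadratic if the second derivatives of $f$ are locally Lipschitz continuous.*

*Proof.* Up to signs, $T'(z^*)$ consists of the rows of the displayed matrix and one unit row for each zero component of $(\xi^*,\lambda^*)$. The unit rows eliminate exactly the columns deleted in Condition C. So Conditions B and C are equivalent, and Lemma 2.1 and Theorem 2.2 apply. □

**Remark 3.2.** The formulation with slack variables in [6, Remark 3.2] is the case $a=(\Psi,\ \xi+E\lambda-1_N,\ g+w)$, $h=(w,\xi,\lambda)$ of (2.1), with the minima $\min\{w_i,\lambda_i^\nu\}$. To check Condition B at $(z^*,-g(x^*))$, eliminate the unit rows as above. For $i\notin\mathcal A$, the row of $g_i+w_i$ is the only one with a nonzero entry in the column of $w_i$, so it can be removed too. What remains is the matrix of Condition C. Thus Theorem 3.1 also holds for this formulation.

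**Remark 3.3.** For (3.1), the selection functions that vanish at $z^*$ correspond to the partitions in [6, (3.3)], and (2.6) is [6, Condition 2] up to the choice of constants. Hence Proposition 2.3 and Theorem 2.2 also give [6, Theorem 3.1 and Corollary 3.5]. The intermediate constant rank criterion [6, Theorem 3.3] is bypassed, and we do not reprove it.

## 4. Genericity of the full row rank condition

We use two standard facts.

**(F1)** The $C^\infty$-tuples are dense in $\mathcal D$ [9, Chapter 2, Theorem 2.6].

**(F2)** *Parametric Sard theorem.* If zero is a regular value of a $C^\infty$-map $(\pi,y)\mapsto\Phi(\pi,y)$ between Euclidean spaces, then it is a regular value of $\Phi(\pi,\cdot)$ for almost every $\pi$ [8, Chapter 2, §3].

For $f\in\mathcal D$ and $y=(x,\alpha,\beta,w)\in\mathbb R^n\times\mathbb R^N\times\mathbb R^{Nm}\times\mathbb R^m$, define

$$\Phi_f(y):=\begin{pmatrix}\Psi(x,\alpha^2,\beta^2)\\ \alpha^2+E\beta^2-1_N\\ g(x)+w^2\end{pmatrix},\qquad\widehat{\mathcal D}:=\{f\in\mathcal D\mid 0\text{ is a regular value of }\Phi_f\}.$$

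The middle block of the equation $\Phi_f(y)=0$ says that each $(\alpha_\nu,\beta^\nu)$ lies on the Euclidean unit sphere of $\mathbb R^{m+1}$. Complementarity is not imposed.

**Lemma 4.1.** *If $f\in\widehat{\mathcal D}$, then Condition C holds at every solution $z^*$ of (1.2).*

*Proof.* Put $\alpha:=\sqrt{\xi^*}$, $\beta:=\sqrt{\lambda^*}$, and $w:=\sqrt{-g(x^*)}$. Then $y=(x^*,\alpha,\beta,w)$ is a zero of $\Phi_f$, so the rows of

$$\Phi_f'(y)=\begin{pmatrix}\Psi'_x(z^*)&2\Theta(x^*)\operatorname{diag}\alpha&2B(x^*)\operatorname{diag}\beta&0\\0&2\operatorname{diag}\alpha&2E\operatorname{diag}\beta&0\\g'(x^*)&0&0&2\operatorname{diag}w\end{pmatrix}$$

are linearly independent. Delete the rows of $g_i+w_i^2$ for $i\notin\mathcal A$. Now the $w$-columns and the columns of the zero multipliers vanish. The other columns are positive multiples of the columns retained in Condition C. □

**Lemma 4.2.** *The set $\widehat{\mathcal D}$ is open.*

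*Proof.* The entries of $\Phi_f(y)$ and $\Phi'_f(y)$ are fixed polynomials in $\zeta=j^2f(x)$ and $(\alpha,\beta,w)$. Let $\Sigma$ be the set of all vectors $\zeta$ for which the polynomial equations

$$\Phi_f=0,\qquad\det\big(\Phi_f'(\Phi_f')^\top\big)=0\tag{4.1}$$

have a solution $(\alpha,\beta,w)$. Then $f\in\widehat{\mathcal D}$ if and only if $j^2f(x)\notin\Sigma$ for all $x$.

The set $\Sigma$ contains zero, and it is closed. Indeed, along a convergent sequence in $\Sigma$, the corresponding solutions of (4.1) are bounded, because the $(\alpha_\nu,\beta^\nu)$ are unit vectors and the $-w_i^2$ are entries of $\zeta$. So we can pass to the limit along a subsequence.

For $f\in\widehat{\mathcal D}$, the function $\varepsilon(x):=\operatorname{dist}[j^2f(x),\Sigma]$ is therefore positive and continuous. The associated neighborhood (1.3) is contained in $\widehat{\mathcal D}$. □

**Lemma 4.3.** *The $C^\infty$-tuples in $\widehat{\mathcal D}$ are dense in $\mathcal D$.*

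*Proof.* By (F1), it suffices to find such a tuple in a given neighborhood (1.3) of a $C^\infty$-tuple $f$. Let $\ell_\pi:\mathbb R^n\to\mathbb R^{N+m}$ be the affine map with coefficient vector $\pi$. We perturb $f$ by $\ell_\pi$, damped by a positive weight.

Take a locally finite $C^\infty$ partition of unity $(\chi_k)_{k\ge1}$ on $\mathbb R^n$ with compact supports. By compactness, there are $\delta_k>0$ with

$$\delta_k\|j^2(\chi_k\ell_\pi)(x)\|\le2^{-k}\varepsilon(x)\|\pi\|\quad\text{for all }x\text{ and }\pi.$$

Then $\varphi:=\sum_k\delta_k\chi_k$ is positive and $C^\infty$, and $f_\pi:=f+\varphi\ell_\pi$ belongs to (1.3) whenever $\|\pi\|<1$. By (F2), it remains to show that zero is a regular value of the $C^\infty$-map $\Phi(\pi,y):=\Phi_{f_\pi}(y)$.

Let $\Phi(\pi,y)=0$ with $y=(x,\alpha,\beta,w)$, and let $u=(u^1,\dots,u^N)\in\mathbb R^n$ and $v\in\mathbb R^m$ be arbitrary. Because

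$$(\varphi\ell_\sigma)'=\varphi\,\ell_\sigma'+\ell_\sigma\varphi'\qquad\text{and}\qquad\varphi(x)>0,$$

the value and the Jacobian of $\varphi\ell_\sigma$ at $x$ can be prescribed freely by the choice of $\sigma$. Choose $\sigma$ so that, at $x$, all $N+m$ components of $\varphi\ell_\sigma$ have the gradient $u$ and the last $m$ components have the values $v_1,\dots,v_m$. Since $\Phi$ is affine in $\pi$,

$$\Phi'_\pi(\pi,y)\,\sigma=\begin{pmatrix}\Big(\big(\alpha_\nu^2+\sum_{i=1}^m(\beta_i^\nu)^2\big)u^\nu\Big)_{\nu=1}^N\\0\\v\end{pmatrix}=\begin{pmatrix}u\\0\\v\end{pmatrix}.$$

So the range of $\Phi'(\pi,y)$ contains $\mathbb R^n\times\{0\}\times\mathbb R^m$. The $N$ components of the middle block depend on disjoint groups of variables and have the nonzero gradients $2(\alpha_\nu,\beta^\nu)$. Hence the range also projects onto the middle factor $\mathbb R^N$, and $\Phi'(\pi,y)$ is surjective. □

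Lemmas 4.1–4.3 and Theorem 3.1 together prove the main result. Part (a) is [6, Corollary 4.2], and part (b) is the convergence statement that follows it in [6].

**Theorem 4.4.** *The set $\widehat{\mathcal D}$ is open and dense in $\mathcal D$ with respect to the Whitney topology. For every $f\in\widehat{\mathcal D}$ and every solution $z^*$ of the associated FJ system (1.2), the following hold.*

*(a) Condition C is satisfied at $z^*$.*

*(b) There is $\rho>0$ such that every run of the LP-Newton method or the constrained Levenberg-Marquardt method for (3.1), started in $\Omega\cap\mathcal B_\rho(z^*)$, stops at a solution of (1.2) or converges Q-superlinearly to one. The convergence is Q-quadratic if the second derivatives of $f$ are locally Lipschitz continuous.*

By Lemma 4.3, the tuples to which the quadratic rate applies are themselves dense in $\mathcal D$.
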